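# Continuous Stabilizing Policies Approach the Optimal Cost in Mean for Affine Nonlinear Systems Under Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive dynamic programming searches among admissible policies, the continuous feedback laws that drive every state to the origin at finite cost. We ask whether this restriction changes the optimal cost of a smooth discrete-time affine system. It can: in a scalar example, every admissible policy costs over thirteen times the optimum on an interval of states. We then prove that rank conditions remove the loss. Suppose that one admissible policy with a continuous value function exists. Suppose also that either the input matrix has rank at least two almost everywhere, or there is one input and the two-step reachability matrix has rank two everywhere. Then every Borel policy is an almost-everywhere limit of admissible, globally asymptotically stabilizing policies. If, in addition, the derivative of the transition map is surjective almost everywhere, policy iteration with suitably chosen, arbitrarily small mean errors stays admissible. Its values converge almost everywhere and locally in $L^p$ to the optimal cost over all control sequences. Examples show that "everywhere" cannot be weakened to "almost everywhere" for one input, that surjectivity cannot be dropped, and that uniform convergence can be impossible.

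**Note to Practitioners**—Optimal controllers of nonlinear plants can jump as the state varies. Smoothing a jump may create an equilibrium or a cycle from which the plant never recovers. Under the conditions above, continuity and convergence from every state can be had at an arbitrarily small increase in average cost. This is an existence result. The construction uses the model, and we give no bound on the slopes of the controller or on its margin against noise.

**Index Terms**—Adaptive dynamic programming, admissible policy, Besicovitch set, global stabilization, policy iteration.

## I. INTRODUCTION

Adaptive dynamic programming (ADP) commonly defines the optimal control problem over admissible policies [1]–[3]. Continuity allows a neural network to represent the policy, and convergence from every state makes the policy usable. The resulting optimum is then identified with the solution of the Bellman equation, which imposes no continuity. Whether the two optima agree is therefore a basic question for the method.

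Zhao, Xia and Wang [1] address this point for affine systems. They state that the state-action value function is convex in the action, that the greedy policy is unique and admissible, and that policy iteration reaches the optimum. In discrete time, however, the action enters through the value function at the next state, and convexity is lost. Section V shows that Lemma 2 and Theorem 1 of [1] fail for a controllable polynomial system with quadratic cost. In that example no admissible policy is close to optimal.

Related work avoids the difficulty by allowing discontinuity. Bertsekas [4] proves convergence of value and policy iteration over unrestricted policies. Granzotto et al. [5] obtain recursive feasibility and robust stability through a set-valued improvement step. The stabilizers of Kellett and Teel [6] and the nearly optimal patchy feedbacks of Ancona and Bressan [7] may also be discontinuous.

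The closest positive results concern continuous time. There, the actions that decrease a smooth Lyapunov function form a convex set, so feedback laws can be blended [8]. Kunisch and Vásquez-Varas [9] construct smooth continuous-time feedback laws that are nearly optimal in $L^p$, under regularity and Lyapunov hypotheses. We know of no corresponding discrete-time result that keeps both continuity and convergence from every state.

This paper proves such a result under the assumptions of Section II. The first contribution is that any policy, even an unstable one, can be approximated in mean by admissible policies (Theorem 1). The second is that approximate policy iteration can stay admissible and reach the unrestricted optimum (Theorem 2). Neither result requires convexity, a discount factor or regularity of the optimal value function.

The idea is to let the state remember that an unusual action has been taken. We arrange that all trajectories following such an action occupy a set of very small volume, and we keep the old stabilizing policy on that set. Each trajectory then meets the unusual action at most once. With two inputs, the second input confines the successors to hyperplanes. With one input, the confinement must be done a step later, and we use a Besicovitch-type construction for it.

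The function in Lemma 3 is a form of the classical one used by Sawyer [10] and Keich [11]. Sets that are opaque in some directions and invisible in others are studied by Falconer [12]. Lemma 4 is modeled on Alberti's Lusin theorem for gradients [13]. A similar contrast between dimension one and higher dimensions occurs in $L^p$ approximation by diffeomorphisms [14].

Section II states the problem. Section III constructs the improvement step, and Section IV proves convergence. Section V gives the counterexamples, and Section VI concludes.

## II. PROBLEM STATEMENT

Consider

$$x_{k+1}=F(x_k,u_k)=f(x_k)+g(x_k)u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in U. \tag{1}$$

Here $f$ and $g$ are $C^\infty$, $f(0)=0$, and $U\subset\mathbb R^m$ is open, convex and contains $0$. The local cost $\ell$ is continuous, with $\ell(0,0)=0$ and $\ell(x,u)\ge\alpha(|x|)$. The function $\alpha$ is continuous, strictly increasing and unbounded, with $\alpha(0)=0$. Positive definite quadratic costs are included.

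A policy is a Borel map $\mu:\mathbb R^n\to U$. Its closed loop is $T_\mu(x)=F(x,\mu(x))$, and

$$V^\mu(x)=\sum_{k\ge0}\ell\big(T_\mu^kx,\mu(T_\mu^kx)\big),\qquad Q^\mu(x,u)=\ell(x,u)+V^\mu(F(x,u)).$$

Let $V^*(x)$ be the infimum of the total cost over all action sequences. The Bellman operator is

$$\mathcal BW(x)=\inf_{u\in U}\{\ell(x,u)+W(F(x,u))\}.$$

We write vol for Lebesgue measure and fix $1\le p<\infty$.

**Definition 1 (Admissible and Regular Policies):** As in [1], $\mu$ is *admissible* if it is continuous, $\mu(0)=0$, and every trajectory tends to $0$ with finite cost. It is *regular* if, in addition, $V^\mu$ is continuous and $\mu$ is $C^\infty$ away from $0$.

For a regular policy, $V^\mu$ is a proper Lyapunov function, so the origin is globally asymptotically stable. Our positive results produce regular policies, and our counterexamples exclude all admissible ones.

For admissible $\mu$, continuity of $V^\mu$ at $0$ implies continuity everywhere. Indeed, the tail $V^\mu\circ T_\mu^k$ is then uniformly small near any given state for a suitable $k$.

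**Assumption 1:** There is an admissible policy $\mu$ with $V^\mu$ continuous.

A regular policy then exists. Over $x\ne0$, the inequalities

$$\tfrac12\ell(x,u)+V^\mu(F(x,u))<V^\mu(x),\qquad |u-\mu(x)|<|x|$$

define an open neighborhood of the graph of $\mu$. This neighborhood contains a smooth graph, and the corresponding policy has value at most $2V^\mu$.

**Assumption 2:** One of the following holds.

- (a) $\operatorname{rank}g(x)\ge2$ for almost every $x$.
- (b) $m=1$, and for all $x\in\mathbb R^n$ and $u,u'\in U$,

$$\operatorname{rank}\,[\,F_x(y,u')g(x),\ g(y)\,]=2,\qquad y=F(x,u). \tag{2}$$

**Assumption 3:** $\operatorname{rank}\,[F_x(x,u),\,g(x)]=n$ for almost every $(x,u)$.

The matrix in (2) is the derivative of the state after two steps with respect to the two actions. Condition (b) holds for every single-input Euler model

$$q^+=q+hv,\qquad v^+=v+h\,(a(q,v)+b(q,v)u)$$

with $h>0$ and $b$ nowhere zero, whatever the number of degrees of freedom. The first column in (2) then has a nonzero position component, while the second is nonzero and has none. Assumption 3 holds whenever $f$ and $g$ are analytic and the linearization at the origin is controllable.

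## III. ADMISSIBLE POLICY IMPROVEMENT

Assumption 2 is in force throughout this section. Fix a regular policy $\mu$, a closed ball $C$ centered at $0$, and a compact convex set $U_1\subset U$ with $\mu(C)\subset\operatorname{int}U_1$. Choose

- a sublevel set $\Omega=\{V^\mu\le R\}$ whose interior contains $C\cup F(C\times U_1)$;
- a compact set $U_2\subset U$ whose interior contains $U_1\cup\mu(\Omega)$.

Let $D=\{V^\mu\le d\}$, where $0<d<R$ will be chosen later. Both $D$ and $\Omega$ are compact, and $T_\mu$ maps each into its interior.

Let $\mathcal S_N$ consist of the policies $\nu$ such that $\nu-\mu\in C_c^\infty(\operatorname{int}\Omega\setminus D)$ and

$$\nu(\Omega)\subset\operatorname{int}U_2,\qquad T_\nu(\Omega)\subset\operatorname{int}\Omega,\qquad T_\nu^N(\Omega)\subset\operatorname{int}D. \tag{3}$$

We have $\mu\in\mathcal S_N$ for large $N$. By compactness, (3) survives uniformly small perturbations in $C_c^\infty(\operatorname{int}\Omega\setminus D)$.

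A trajectory of $\nu\in\mathcal S_N$ follows $\mu$ until it enters $\Omega$. It then reaches $\operatorname{int}D$ within $N$ steps and follows $\mu$ again. Hence $\nu$ is regular, and

$$V^\nu\le N\max_{\Omega\times U_2}\ell+d\quad\text{on }\Omega. \tag{4}$$

Since $T_\nu$ is smooth away from $0$, it maps null sets to null sets.

### A. Properties

We will change the policy on one ball at a time. The size of each ball must not depend on the earlier changes, which is the purpose of the next definition.

**Definition 2 (Patch):** A closed ball $B\subset C\setminus\{0\}$ and a smooth map $e:B\to\mathbb R^m$ form a *patch* if one of the following holds.

- (i) There is a vector $\lambda$ with $g(x)^T\lambda\ne0$ and $\lambda^Tg(x)e(x)=0$ on $B$.
- (ii) $m=1$, $g$ has no zeros, and $F(B\times U_1)$ has an open neighborhood $O\subset\Omega\setminus B$ with this property: for each $y\in O$ and $u\in U_2$, there is a vector $\lambda$ such that

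$$\lambda^Tg(y)=0,\qquad \lambda^TF_x(y,u)g(x)\ne0\quad\text{for all }x\in B. \tag{5}$$

**Lemma 1:** For almost every $x_0\in C$ and every $e_0\in\mathbb R^m$, there is a smooth $e$ with $e(x_0)=e_0$ such that $(B,e)$ is a patch for all sufficiently small balls $B$ centered at $x_0$.

*Proof:* Take $x_0\in\operatorname{int}C\setminus\{0\}$. If $\operatorname{rank}g(x_0)\ge2$, choose a nonzero $\lambda$ in the range of $g(x_0)$ orthogonal to $g(x_0)e_0$. Let $e(x)$ be the orthogonal projection of $e_0$ onto $(g(x)^T\lambda)^\perp$. This gives (i).

In case (b), $g$ has no zeros by (2). We first show that the set $\mathcal E$ of states with $x\in F(x,U)$ is null. Put $u_e=g^T(x-f)/|g|^2$. The smooth map $F(x,u_e(x))-x$ vanishes on $\mathcal E$. Its derivative in the direction $g$ is $F_xg+(\nabla u_e\cdot g-1)g$, which is nonzero on $\mathcal E$ by (2). Thus $\mathcal E$ lies locally in a hypersurface.

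For $x_0\notin\mathcal E$, take $e\equiv e_0$. Let $\lambda(y,u)$ be the orthogonal projection of $F_x(y,u)g(x_0)$ onto $g(y)^\perp$. By (2), $\lambda^TF_x(y,u)g(x_0)>0$ on the compact set $F(x_0,U_1)\times U_2$. Also $x_0\notin F(x_0,U_1)$. Continuity gives (ii). ∎

**Lemma 2:** Let $\nu$ be smooth on a bounded open set $O$, and let $\eta>0$. There are $\psi\in C_c^\infty(O)$ with $|\psi|<\eta$ and finitely many disjoint closed balls, filling $O$ up to volume $\eta$, such that $T_{\nu+\psi}$ maps each ball into a hyperplane. If $g^T\lambda\ne0$ on $O$, all the hyperplanes can be taken normal to $\lambda$.

*Proof:* For almost every $x_0$ there is a $\lambda$ with $g(x_0)^T\lambda\ne0$. Near $x_0$, the correction

$$\frac{g(x)^T\lambda}{|g(x)^T\lambda|^2}\,\lambda^T\big(T_\nu(x_0)-T_\nu(x)\big)$$

is smaller than $\eta$ and makes $\lambda^TT$ constant. Select finitely many disjoint balls of this kind by the Vitali covering theorem. Multiply each correction by a cutoff equal to one on a slightly smaller ball. ∎

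Lemma 2 will suffice for patches of type (i). The next two lemmas treat type (ii).

**Lemma 3:** Let $I$ be a compact interval of length $a$, and let $\delta>0$. There are a smooth function $\sigma$, an open set $E\subset\mathbb R$ of measure below $\delta a$, and an integer $M$ such that:

1. $\int_I|\sigma'|\le5a$;
2. for every $|\theta|\le1$, the set $\{\sigma(q)-\theta q:q\in I\setminus E\}$ is covered by at most $M$ intervals of total length at most $\delta a$.

*Proof:* By scaling, take $I=[0,1]$. For an integer $K\ge3/\delta$, put

$$\sigma_0(q)=-q+\frac2K\sum_{j=1}^K(q\bmod2^{-j}),\qquad 0\le q<1.$$

Each sawtooth has variation at most $2$, so $\sigma_0$ has variation at most $5$.

Given $\theta$, choose $0\le k\le K$ with $|-1+2k/K-\theta|\le1/K$. On a half-open dyadic interval of length $2^{-k}$, the sawteeth with $j\le k$ are affine with slope one. The others sum to a number in $[0,2^{-k}]$. Hence $\sigma_0(q)-\theta q$ oscillates there by at most $3\cdot2^{-k}/K$. This gives the covering, with $M=2^K$.

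Extend $\sigma_0$ by constants and convolve it with a narrow even mollifier. The variation does not increase. The function changes only in a small neighborhood $E$ of its finitely many breakpoints. ∎

For $m=1$, all successors of $x$ lie on the line $L_x=f(x)+\mathbb Rg(x)$. We now concentrate the Jacobian of the closed loop on a set that most of these lines miss.

**Lemma 4:** Let $(B,e)$ be a patch of type (ii), let $\nu\in\mathcal S_N$, let $O'\subset O\setminus D$ be open, and let $\eta>0$. There are $\psi\in C_c^\infty(O')$ with $|\psi|<\eta$ and a compact set $\Sigma$ such that

$$\int_{O'\setminus\Sigma}|\det DT_{\nu+\psi}|<\eta,\qquad \operatorname{vol}\{x\in B:L_x\cap\Sigma\ne\emptyset\}<\eta. \tag{6}$$

*Proof:* Put $w=\det DT_\nu$, which is bounded on $O'$. Where $w\ne0$, put $\xi=(DT_\nu)^{-1}g$. We have

$$DT_{\nu+\psi}=DT_\nu+\psi\,Dg+g\nabla\psi^T,$$

and the determinant is affine in $\nabla\psi$. On compact subsets of $\{w\ne0\}$, for $|\psi|\le1$, it follows that

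$$\det DT_{\nu+\psi}=w\,(1+\xi\cdot\nabla\psi)+O\big(|\psi|(1+|\nabla\psi|)\big). \tag{7}$$

*Coordinates.* Fix $\varepsilon>0$ and a point $y\in O'$ with $w(y)\ne0$. Take $\lambda$ from (5) with $u=\nu(y)$. The linear functional

$$q=\lambda^TF_x(y,\nu(y))=\lambda^TDT_\nu(y)$$

vanishes on $\xi(y)$ and on no $g(x)$ with $x\in B$. Choose a linear functional $s$ with $s(\xi(y))=1$. Rescale $q$ so that

$$|s(g(x))|\le|q(g(x))|\qquad(x\in B), \tag{8}$$

and complete $(s,q)$ to linear coordinates. Near $y$,

$$|s(\xi)-1|<\varepsilon,\qquad |q(\xi)|<\varepsilon. \tag{9}$$

We can therefore fill $O'\cap\{w\ne0\}$, up to volume $\varepsilon$, with finitely many disjoint closed sets, each a cube in coordinates for which (8) and (9) hold. Set $\psi=0$ outside these cubes.

*Construction on one cube.* Let the cube be $Y$, with side $a$ and $q$-range $I$. We choose a cutoff $\chi$, a period $\rho$, a number $\delta<\varepsilon$ and a phase $c\in[0,1)$, in that order.

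Let $\chi\in C_c^\infty(\operatorname{int}Y;[0,1])$ have mean above $1-\varepsilon$. Let $a/\rho$ be an integer. Take $\sigma,E,M$ from Lemma 3. Let $b\ge0$ be smooth and 1-periodic, with mean one and support within distance $\delta/M$ of $\mathbb Z$. Let $S$ be periodic with $S'=b-1$ and $|S|\le1$. Define

$$\varphi=\frac{s-\sigma(q)}\rho-c,\qquad \Psi=\rho S(\varphi),\qquad \psi=\chi\Psi,$$

$$\Sigma_Y=\{y\in Y:q\notin E,\ \operatorname{dist}(\varphi,\mathbb Z)\le\delta/M\}.$$

*The Jacobian.* We have $|\Psi_s|+|\Psi_q|\le(1+b(\varphi))(1+|\sigma'|)$. Integrating first in $s$ shows that the mean of this quantity over $Y$ is at most $12$. By (9),

$$|1+\xi\cdot\nabla\psi|\le(1-\chi)+b(\varphi)+\varepsilon(|\Psi_s|+|\Psi_q|)+\rho\,|\xi\cdot\nabla\chi|.$$

Outside $\Sigma_Y$, the term $b(\varphi)$ vanishes unless $q\in E$. Its integral over $Y\setminus\Sigma_Y$ is therefore at most $\delta\operatorname{vol}Y$. Thus (7) gives

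$$\int_{Y\setminus\Sigma_Y}|\det DT_{\nu+\psi}|\le14\,\varepsilon\sup|w|\operatorname{vol}Y+C_Y\rho,$$

where $C_Y$ does not depend on $\rho$, $\delta$ or $c$. Let $\Sigma$ be the union of the sets $\Sigma_Y$. Choosing $\varepsilon$ small, and then each $\rho$ small, gives $|\psi|<\eta$ and the first inequality in (6).

*The lines.* By (8), the line $L_x$ satisfies $s=s_x+\theta_xq$ with $|\theta_x|\le1$. It meets $\Sigma_Y$ only if, modulo one, $c$ lies within $\delta/M$ of

$$\{(s_x+\theta_xq-\sigma(q))/\rho:\ q\in I\setminus E\}.$$

By Lemma 3, these phases have measure at most $\delta a/\rho+2\delta$. By Fubini's theorem, for some $c$ the states $x\in B$ whose lines meet $\Sigma_Y$ have volume at most $\delta(a/\rho+2)\operatorname{vol}B$. Choosing $\delta$ small on each cube gives the second inequality. ∎

The next lemma changes the action by $e$, which need not be small, on most of a patch.

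**Lemma 5:** Let $(B,e)$ be a patch disjoint from $D$. Let $\nu\in\mathcal S_N$, with $\nu$ and $\nu+e$ taking values in $\operatorname{int}U_1$ on $B$. For every closed set $Z$ and every $\eta>0$, there is a policy

$$\nu+\psi+\chi e\in\mathcal S_{2N}$$

with $|\psi|<\eta$, $\chi\in C_c^\infty(\operatorname{int}B\setminus Z;[0,1])$, and

$$\operatorname{vol}\{x\in B:\chi(x)\ne1\}<\operatorname{vol}(B\cap Z)+3\eta.$$

*Proof:* We claim that there are an arbitrarily small perturbation $\nu_1=\nu+\psi\in\mathcal S_N$ and an open set $G\subset B$, with $\operatorname{vol}(B\setminus G)<\eta$, for which

$$K=\{F(x,\nu_1(x)+te(x)):x\in\overline G,\ 0\le t\le1\},\qquad A=\bigcup_{k\ge0}T_{\nu_1}^k(K)$$

satisfy $\operatorname{vol}(A\cap B)<\eta$. We keep $\psi$ so small that $\nu_1+te\in U_1$ on $B$. Then $K\subset\operatorname{int}\Omega$.

*Type (i).* Apply Lemma 2 on $\operatorname{int}B$ with the vector $\lambda$ of the patch, and let $G$ be the union of the interiors of the resulting balls. Since $\lambda^Tge=0$, the set $K$ lies in finitely many hyperplanes. Hence $A$ is null.

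*Type (ii).* Write $V=V^\nu$. There is $h>0$ such that the closed loop $T$ of every sufficiently small perturbation satisfies $V\circ T\le V-h$ on $\Omega\setminus D$. Choose levels $c_0<\dots<c_L$ spanning $V(\Omega)$, with gaps below $h$ and with null level sets. This is possible because only countably many level sets have positive volume. Put

$$O_i=(O\setminus D)\cap\{c_{i-1}<V<c_i\}.$$

Apply Lemma 4 on $O_1,\dots,O_L$ in this order, obtaining sets $\Sigma_i$. Let $\psi$ be the sum of the perturbations, and write $T=T_{\nu_1}$.

After leaving $O_i$, a trajectory stays in $\{V<c_{i-1}\}$ until it enters $D$. On that region the closed loop is already final when $O_i$ is treated. Let $\Lambda_i\ge1$ bound its absolute Jacobian determinant on $(\Omega\setminus D)\cap\{V<c_{i-1}\}$. The area formula gives

$$\operatorname{vol}\Big(\bigcup_{k\ge1}T^k(O_i\setminus\Sigma_i)\setminus D\Big)\le N\Lambda_i^N\int_{O_i\setminus\Sigma_i}|\det DT|.$$

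Choose the tolerance at stage $i$ below $\eta/(LN\Lambda_i^N)$.

The states in $\operatorname{int}B$ whose lines miss every $\Sigma_i$ form an open set, whose complement in $B$ has volume below $\eta$. Let $G$ be a sufficiently large relatively compact open subset of it. Then $K\subset O$ is disjoint from $B$. Moreover, $K$ lies in the union of $D$, the null level sets and the sets $O_i\setminus\Sigma_i$. Hence $\operatorname{vol}(A\cap B)<\eta$, which proves the claim.

*The change of action.* The set $A\cap B$ is compact, since $T_{\nu_1}^k(K)\subset D$ for $k\ge N$. Choose $\chi$ supported in the open set $G\setminus(A\cup Z)$ and equal to one there except on volume below $\eta$.

Under $\nu_1+\chi e$, a trajectory from $\Omega$ follows $\nu_1$ until it first visits $\{\chi>0\}$. If such a visit occurs, it occurs before time $N$, and the next state lies in $K$. From then on the trajectory stays in $A$, where $\chi=0$, and follows $\nu_1$. In either case it lies in $\operatorname{int}D$ at time $2N$. The other conditions in (3) hold because the actions on $B$ lie in $U_1$. ∎

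### B. The Improvement Step

The cost $Q^\mu(x,\pi(x))$ belongs to a time-varying rule, which applies $\pi$ once and $\mu$ afterward. We now show that stationary regular policies can imitate this rule.

**Theorem 1:** Let Assumption 2 hold, let $\mu$ be regular, and let $C$ be a closed ball centered at $0$. Let $\pi$ be any Borel map from $C$ into a compact subset of $U$. Then there are regular policies $\nu_j$ such that

$$\nu_j\to\pi,\qquad V^{\nu_j}\to Q^\mu(\cdot,\pi(\cdot))\qquad\text{in }L^p(C).$$

Each $\nu_j$ equals $\mu$ near $0$ and outside a compact set. The sets $\nu_j(C)$ lie in one compact subset of $U$.

*Proof:* Choose $U_1$ with the closure of $\pi(C)\cup\mu(C)$ in its interior, and then choose $\Omega$ and $U_2$ as above.

*Reduction to patches.* Since $Q^\mu$ is continuous, it suffices to treat a family of $U_1$-valued maps that approximate $\pi$ in measure. First approximate $\pi$ by a continuous map into $\operatorname{int}U_1$. Then apply Lemma 1 with $e_0=\pi(x_0)-\mu(x_0)$, and use the Vitali covering theorem. We may thus assume

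$$\pi=\mu+\sum_{i=1}^J\mathbf 1_{B_i}e_i,$$

where the patches are disjoint and $\mu+e_i\in\operatorname{int}U_1$ on $B_i$. Fix $D$ disjoint from these balls, and fix $N$ with $\mu\in\mathcal S_N$. Let $\eta>0$ be small.

*A null set for the continuation.* Apply Lemma 2 to $\pi$ on $\operatorname{int}C\setminus(D\cup\bigcup_i\partial B_i)$. It gives $\psi$ and a finite union $C'$ of closed balls. Put $\bar\pi=\pi+\psi$ and $\bar\mu=\mu+\psi\in\mathcal S_N$. The compact set

$$Z_0=\bigcup_{k=0}^{N-1}T_{\bar\mu}^k\big(T_{\bar\pi}(C')\big)$$

is null. Let $Z$ be a closed neighborhood of $Z_0$ with volume below $\eta$.

*Changing the policy.* Starting from $\bar\mu$, apply Lemma 5 to the $J$ patches in turn, always with this $Z$. For any $0<\tau<\eta$, small enough tolerances give $\nu\in\mathcal S_{2^JN}$ such that

- $|\nu-\bar\mu|\le\tau$ on $Z$;
- $|\nu-\bar\pi|\le\tau$ on a set $C''\subset C'$ with $\operatorname{vol}(C\setminus(D\cup C''))\le3\eta$.

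Let $x\in C''$. By uniform continuity of $T_{\bar\mu}$ on $\Omega$, if $\tau$ is small enough, the states $T_\nu x,\dots,T_\nu^Nx$ stay close to the corresponding points of $Z_0$, and so lie in $Z$. The first action is then within $2\eta$ of $\pi(x)$. The next $N$ actions are within $2\eta$ of those that $\mu$ prescribes at the states visited.

*Passing to the limit.* As $\eta\to0$, these $N+1$ steps approach those of the rule "$\pi$ once, then $\mu$", uniformly for $x\in C''$. That rule ends in the compact set $T_\mu^N(\Omega)\subset\operatorname{int}D$, and $V^\nu=V^\mu$ on $D$. Hence

$$\sup_{C''}|V^\nu-Q^\mu(\cdot,\pi)|\to0.$$

On $C\cap D$ we have $\nu=\pi=\mu$, so the difference is zero. The rest of $C$ has volume at most $3\eta$. There (4), with $2^JN$ in place of $N$, bounds $V^\nu$ independently of $\eta$. Both limits in $L^p(C)$ follow. ∎

**Corollary 1:** Under Assumptions 1 and 2, every policy is an almost-everywhere limit of regular policies.

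*Proof:* Exhaust $U$ by compact sets containing $0$, and replace the actions outside the $j$th set by $0$. Apply Theorem 1 on the ball of radius $j$, with error $2^{-j}$. The errors are summable, so convergence holds almost everywhere. ∎

## IV. ADMISSIBLE POLICY ITERATION

### A. Convergence

Each improvement step is inaccurate on a small set. Assumption 3 lets later steps avoid that set.

**Lemma 6:** Let Assumption 3 hold. Let $W$ and $W_j$ be finite, nonnegative and upper semicontinuous, with $\mathcal BW_j\le W_j$. If $(W_j-W)^+\to0$ in $L^p_{\rm loc}$, then $(\mathcal B^kW_j-\mathcal B^kW)^+\to0$ in $L^p_{\rm loc}$ for every $k$.

*Proof:* The operator $\mathcal B$ is monotone and preserves upper semicontinuity, so it suffices to treat $k=1$. Every subsequence has a further subsequence along which $\limsup W_j\le W$ outside a null set $Z$.

By Assumption 3, $F^{-1}(Z)$ is null. Hence, for almost every $x$,

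$$\limsup_j\mathcal BW_j(x)\le\ell(x,u)+W(F(x,u))$$

for a dense set of $u\in U$. The right side is upper semicontinuous in $u$, so its infimum over that set is $\mathcal BW(x)$. Thus $(\mathcal BW_j-\mathcal BW)^+\to0$ almost everywhere. These functions are bounded by $W+(W_j-W)^+$, which gives convergence in $L^p_{\rm loc}$. ∎

Let $C_l$ be the closed ball of radius $l$ centered at $0$.

**Theorem 2:** Let Assumptions 1–3 hold, let $\mu_0$ be any regular policy, and let tolerances $\varepsilon_i>0$ be given. There are regular policies $\mu_1,\mu_2,\dots$, each equal to $\mu_0$ near $0$, such that

$$\big\|Q^{\mu_i}(\cdot,\mu_{i+1}(\cdot))-\inf_uQ^{\mu_i}(\cdot,u)\big\|_{L^p(C_{i+1})}<\varepsilon_i \tag{10}$$

and $V^{\mu_i}\to V^*$ almost everywhere and in $L^p_{\rm loc}$. In particular,

$$\inf_{\mu\text{ admissible}}V^\mu(x)=V^*(x)\quad\text{for almost every }x.$$

*Proof:* For regular $\mu$, we first recall the standard fact [4] that $\mathcal B^kV^\mu\downarrow V^*$. Indeed, $\mathcal B^kV^\mu\ge V^*$ is the optimal $k$-step cost with terminal cost $V^\mu$. Every trajectory of finite cost tends to $0$, where $V^\mu$ is continuous and vanishes. This gives pointwise convergence, and dominated convergence gives it in $L^p_{\rm loc}$.

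Suppose that $\mu_i$ has been chosen. Fix a dense sequence in $U$, and let $\pi$ minimize $Q^{\mu_i}$ over its first $j$ terms. Then $Q^{\mu_i}(\cdot,\pi)\downarrow\mathcal BV^{\mu_i}$ as $j\to\infty$. Theorem 1 and a diagonal argument give regular candidates $\nu_j$ with

$$V^{\nu_j}\to\mathcal BV^{\mu_i},\qquad Q^{\mu_i}(\cdot,\nu_j)\to\mathcal BV^{\mu_i}\qquad\text{in }L^p_{\rm loc}.$$

Write $d_l(W)=\|W-V^*\|_{L^p(C_l)}$. All the functions involved are at least $V^*$, so Lemma 6 yields

$$\limsup_jd_l(\mathcal B^kV^{\nu_j})\le d_l(\mathcal B^{k+1}V^{\mu_i})\le d_l(\mathcal B^kV^{\mu_i})\qquad(k\ge0). \tag{11}$$

We take $\mu_{i+1}=\nu_j$ with $j$ large, and organize the choices in rounds $l=1,2,\dots$. At the start of round $l$, choose $k\ge1$ with $d_l(\mathcal B^kV^{\mu_i})<1/l$. By (11), each step can lower the power of $\mathcal B$ by one while keeping this strict inequality. After $k$ steps, $d_l(V^{\mu_{i+k}})<1/l$.

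The case $k=0$ of (11) lets every step also preserve the finitely many inequalities obtained in earlier rounds. Hence $V^{\mu_i}\to V^*$ in $L^p_{\rm loc}$.

At each step we may further require (10) and $\|(V^{\mu_{i+1}}-V^{\mu_i})^+\|_{L^p(C_{i+1})}<2^{-i}$. The upward increments are then summable almost everywhere. Thus $V^{\mu_i}$ converges almost everywhere, and its limit is $V^*$. ∎

### B. Action Network

On bounded regions, one hidden layer is enough to realize such policies.

**Corollary 2:** Let Assumptions 2 and 3 hold, and let $\ell$ be quadratic. Suppose that some $C^\infty$ admissible policy has a closed-loop Jacobian at $0$ with spectral radius below one. For every compact set $C$ and every $\varepsilon>0$, there is a network

$$\hat\mu(x)=W_2\tanh(W_1x+b_1)+b_2,\qquad \hat\mu(0)=0,$$

under which the origin is locally exponentially stable, every trajectory from $C$ tends to $0$ using actions in $U$, and $\|V^{\hat\mu}-V^*\|_{L^p(C)}<\varepsilon$.

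*Proof:* The given policy is regular. Theorem 2 gives a $C^\infty$ regular policy $\mu$, equal to it near $0$, with error below $\varepsilon/2$. Let $\Omega\supset C$ be a sublevel set of $V^\mu$ at a positive level.

Networks of the stated form are dense in the $C^1$ norm on compact sets [15]. We adjust $b_2$ so that $\hat\mu(0)=0$. All sufficiently close approximations are $U$-valued on $\Omega$ and map $\Omega$ into itself. They also contract a fixed small ball about $0$ at a common rate, in a suitable norm, and bring $\Omega$ into that ball in a common number of steps. Their costs therefore have uniformly geometric tails and converge to $V^\mu$ uniformly on $\Omega$. ∎

## V. EXAMPLES

### A. Logistic Systems

Let $\phi(x)=4x(1-x)$, and consider

$$x^+=\phi(x)+u,\qquad \ell=x^2+100u^2,\qquad U=\mathbb R. \tag{12}$$

This system is controllable, $\mu_0=-\phi$ is regular, and Assumption 3 holds.

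*The two optimal costs differ.* An admissible closed loop $T$ has no positive fixed point. It cannot satisfy $T(x)>x$ for all $x>0$, so $T(x)<x$ for all $x>0$. On $[0.45,0.55]$ we have $\phi\ge0.99$. Every admissible policy therefore has $|\mu|>0.44$ and $V^\mu>19$ there. The trajectory $x\to1\to0$ shows that $V^*<1.4$ on the same interval.

*The greedy step loses admissibility.* Any greedy policy $\mu_1$ for $Q^{\mu_0}$ satisfies $V^{\mu_1}\le\mathcal BV^{\mu_0}$. Thus $V^{\mu_1}(1/2)\le Q^{\mu_0}(1/2,0)=5/4$, and $\mu_1$ is not admissible. It vanishes at $0$ and has finite cost everywhere, so it must be discontinuous. An everywhere unique minimizer would be continuous, so uniqueness fails as well.

*Uniform convergence can be impossible.* Take two uncoupled copies of (12), with their costs added. Assumptions 1–3 now hold, so Theorem 2 applies to the pair, although its conclusion fails for each copy.

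Suppose that an admissible policy had $V^\mu-V^*<1/4$ on the segment from $(1/2,0)$ to $(1,0)$. Its actions at both ends would be smaller than $1/8$. The first coordinate would then increase at one end and decrease at the other, so it would be unchanged at some point between them. Since $V^*(x,y)\ge V^*(x,0)$, at that point $V^\mu\ge1/4+V^*$, a contradiction.

*Assumption 3 cannot be dropped.* Consider

$$(x,y,z)^+=(\phi(x)+u,\ zu',\ 0),\qquad \ell=x^2+y^2+z^2+r(u^2+u'^2),$$

with unconstrained inputs. Assumptions 1 and 2(a) hold. Every trajectory reaches the invariant $x$-axis in two steps, and the scalar bound on admissible actions applies there.

Choose $x^\circ\in(0,1)$ with $\phi(\phi(x^\circ))=1/2$. From states near $(x^\circ,0,0)$, an admissible policy must use an action of size at least $c$ within three steps, where $c>0$ does not depend on $r$. Thus $V^\mu\ge c^2r$. For each $r$, however, $V^*<4$ on a neighborhood of that point.

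### B. Planar Single-Input System

This example shows that (2) cannot be required only almost everywhere. Let $\beta$ be smooth, zero near $0$ and one on $[1,\infty)$. Let $\kappa$ be smooth, equal to $6$ near $2$ and zero outside $(3/2,5/2)$. With state $x=(y,z)$ and $U=\mathbb R$, put

$$z^+=v:=\kappa(z)+u,\qquad y^+=zv+a(x),\qquad a(x)=(1-\beta(z))z-\beta(z)y. \tag{13}$$

The cost is $|x|^2+ru^2$.

The linearization at $0$ is controllable, and the smooth policy $u=-\kappa(z)$ reaches the origin in two steps. The Jacobian determinant of $x^+$ in $(z,v)$ is $v+\partial_za$, so Assumption 3 holds. The Jacobian determinant of the second successor in the successive values $(v,v')$ is $v'+\partial_v[a(x^+)]$. Hence, for each $(x,u)$, condition (2) fails at exactly one $u'$.

Call two states *linked* if $y+y'=zz'$. In the cyclic list

$$P_1=(0,2),\quad P_2=(4,2),\quad P_3=(2,3),\quad P_4=(10,4),\quad P_5=(6,4),\quad P_6=(6,3),$$

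consecutive states are linked. Let $\mathcal N$ be a union of small disks around them. Zero input brings $\mathcal N$ to the origin in three steps, so $V^*$ is bounded on $\mathcal N$ independently of $r$.

**Proposition 1:** There is $c>0$, independent of $r$, such that every admissible policy for (13) satisfies $\int_{\mathcal N}V^\mu\ge cr$.

*Proof:* It suffices to bound from below the volume of $\{x\in\mathcal N:|\mu(x)|\ge1\}$.

Perturb $P_1,P_3,P_5$ freely. The linking equations determine $P_2,P_4,P_6$, and conversely, because the second coordinates within each triple are distinct. The correspondence is thus a local diffeomorphism. For a uniformly distributed small perturbation, each of the six states has a bounded density.

If the volume in question is below a fixed constant $c>0$, some perturbed list therefore has $|\mu|<1$ at all six states. For that list, $v=\kappa+\mu$ exceeds $5$ at $P_1$ and $P_2$, and is below $1$ at the other four states.

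Let $Y$ be the set of linked pairs $(x,x')$ with $1<z,z'<5$. It is homeomorphic to $\mathbb R\times(1,5)^2$. Define

$$H(x,x')=\big(v(x)-z',\ v(x')-z\big).$$

The polygon

$$(P_1,P_6)\to(P_1,P_2)\to(P_3,P_2)\to(P_3,P_4)\to(P_5,P_4)\to(P_5,P_6)\to(P_1,P_6)$$

lies in $Y$, since the linking equation is affine in each state. On its six edges we have, in order,

$$H_1>0,\quad H_2>0,\quad H_1<0,\quad H_2<0,\quad H_1<0,\quad H_2<0.$$

Thus $H$ winds once around $0$. As $Y$ is contractible, $H$ has a zero in $Y$. At that zero, (13) gives $T_\mu(x)=x'$ and $T_\mu(x')=x$. This periodic trajectory contradicts admissibility. ∎

## VI. CONCLUSION

Restricting a discrete-time affine problem to admissible policies can raise its optimal cost, and an exact greedy step need not preserve admissibility. Under Assumptions 1 and 2, admissible policies nevertheless approximate every policy almost everywhere. With Assumption 3 as well, a suitably inexact policy iteration stays admissible and converges to the unrestricted optimum, almost everywhere and locally in $L^p$.

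The assumptions are sufficient, and the examples rule out several natural weakenings, but we do not claim that they are necessary for an individual system. It remains open how steep a nearly optimal admissible policy must be, and whether the improvement step can be carried out from transition data alone.
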